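\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\ns}{\nabla_{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Physics-Informed Risk Estimation under Arbitrarily Degenerate Noise:
Linear Error Bounds and Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned risk probability can be trusted only if a small loss implies a small error. The guarantee of Wang, Chern and Nakahira for physics-informed risk estimation needs noise in all $d$ state directions and a Lipschitz solution, and it decays like the $(d+2)$-th root of the residual. Mechanical systems usually lack such noise, and risk probabilities are discontinuous. We remove both hypotheses. For diffusions with arbitrarily degenerate noise, we prove that the $L^p$ error, $1\le p<\infty$, is at most an explicit constant times the $L^p$ loss, with boundary data imposed only where the state can leave. The constant involves no ellipticity bound and no norm of the network or the solution. A similar bound holds for the gradient along the noise. The proof rests on an explicit bound for the joint law of the exit time and exit position. We also show that the loss can always be made arbitrarily small. Under quantitative conditions on the model, none of which bounds the noise from below, polynomially many parameters and collocation points suffice.
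\end{abstract}

\section{Introduction}

The probability that a stochastic system stays safe over a long horizon is expensive to estimate by simulation. Wang, Chern and Nakahira~\cite{WCN} instead train a physics-informed neural network (PINN) on the convection-diffusion equation for this probability. Their main guarantee~\cite[Theorem 5]{WCN} says that a mean boundary mismatch $\delta_1$ and a mean residual $\delta_2$ give a uniform error of order
\begin{equation}\label{eq:old}
\delta_1^{1/(d+1)}+\sigma^{-2}\delta_2^{1/(d+2)},
\end{equation}
provided that the network, its residual and the solution are Lipschitz.

This leaves three difficulties. First, the proof needs uniform ellipticity, which fails for the inverted pendulum studied in~\cite{WCN}. Second, the safety probability jumps where the initial and boundary data meet, so it is not Lipschitz and no network approximates it uniformly (Proposition~\ref{prop:sharp}). Third, accuracy $\eps$ in~\eqref{eq:old} calls for a residual of order $\eps^{d+2}$.

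We address all three. Since the jump rules out the uniform norm, we measure the error in $L^p$. We bound the exit law of a degenerate diffusion (Theorems~\ref{thm:exit}--\ref{thm:passive}) and deduce our main result, an error bound that is linear in the loss (Theorem~\ref{thm:main}). In particular, the two loss conditions of~\cite{WCN} give a mean error $O(\delta_1+\delta_2)$ without the Lipschitz condition and for noise of any rank. We then prove that the loss has infimum zero (Theorem~\ref{thm:conv}), and we bound the number of parameters and samples polynomially (Theorem~\ref{thm:poly}).

Section~\ref{sec:rel} reviews earlier work, and Sections~\ref{sec:pre} and~\ref{sec:prob} set up the problem. Section~\ref{sec:char} studies the exit law and Section~\ref{sec:pinn} the learning guarantees. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. All proofs are in the appendix.

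\section{Related Work}\label{sec:rel}

\subsection{Risk Probability Estimation}

The equations for four safety and recovery probabilities are given in~\cite{WCN}. Hoshino and Nakahira~\cite{HN} give a residual-based error bound for reach-avoid problems, with uniformly nondegenerate noise and smoothed, compatible data.

For degenerate equations, the part of the boundary that carries data was identified by Fichera, who also introduced the use of adjoint multipliers for $L^p$ estimates~\cite{Fi,OR}. Stroock and Varadhan~\cite{SV} developed the probabilistic theory, including regularity of boundary points and the comparison of exit times from open and closed sets. The qualitative parts of Lemma~\ref{lem:inst} and Theorem~\ref{thm:passive} belong to that theory. Hypoelliptic boundary problems are studied in~\cite{Ca,RR}. Our contribution to this line is one explicit multiplier that works for every degeneracy, and the quantitative bounds that follow from it. The noiseless part of our boundary weight is Rice's crossing rate~\cite{Ri}. We also use a smooth form of the killing argument in~\cite[Lemma 2]{WCN}.

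\subsection{Physics-informed Neural Networks}

The closest general analysis is that of De Ryck and Mishra~\cite{DM}. They prove stability and polynomial complexity for Kolmogorov equations with affine coefficients and smooth solutions. Their error bound contains the square root of the boundary mismatch, with a factor that depends on the gradient of the network. Uniformly elliptic or parabolic problems are treated in~\cite{ZMM,TFZZ}. De Oliveira~\cite{dO} proves a linear $L^2$ bound, uniform in the diffusivity and valid for incompatible data, for a one-dimensional reaction-diffusion equation without convection. Theorem~\ref{thm:main} has these properties for the risk equation in every dimension, with nonlinear drift and state-dependent noise of any rank.

Representing the error by It\^o's formula is standard; see~\cite{NR}. Building networks from sampled Euler paths follows~\cite{JSW}, and Monte Carlo constructions for the Poisson equation on domains appear in~\cite{GH,BCLPZ}. We know of no earlier polynomial bound on the complexity of PINNs for exit probabilities of degenerate diffusions.

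\section{Preliminaries}\label{sec:pre}

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and ``smooth'' means $C^\infty$. We write $\pr_x,\E_x$ for a process started at $x$, and $\pr_\mu,\E_\mu$ when its initial law is $\mu$. The class $C^{2,1}$ consists of functions on $\R^d\times[0,H]$ with two continuous derivatives in space and one in time. A \emph{network} is a fully connected feedforward network with $\tanh$ activation and affine output. A \emph{circuit} is a finite sequence of gates. Each gate computes an affine function or the product of two earlier values, or the $\tanh$ of one.

\section{Problem Statement}\label{sec:prob}

\subsection{System Description}

Let $W$ be a Brownian motion in $\R^k$, and let the state $X_t\in\R^d$ obey
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
The safe set is $\cC=\{\phi\ge0\}$. A safety margin $\ell$ is included by replacing $\phi$ with $\phi-\ell$. States are sampled from a probability measure $d\mu=\rho\,dx$ on $\cC$, for instance the uniform one. The following is assumed throughout.

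\begin{assumption}\label{as:1}
The maps $f,\sigma$ are globally Lipschitz, and $\sigma,\phi$ are smooth. The set $\cC$ is compact, and $\nabla\phi\neq0$ on $\{\phi=0\}$. The density $\rho$ is smooth and positive near $\cC$.
\end{assumption}

The matrix $a=\sigma\sigma^\intercal$ may change rank or vanish. Fix a horizon $H>0$, and put $D=\cC\times[0,H]$ and $\Sigma=(\cC\times\{0\})\cup(\partial\cC\times(0,H])$. For a bounded Borel function $g$ on $\Sigma$, define
\[
\tau=\inf\{t\ge0:\phi(X_t)<0\},\qquad
Z_T=(X_{\tau\wedge T},\,T-\tau\wedge T),\qquad
u_g(x,T)=\E_x\,g(Z_T).
\]
The \emph{safety data} are $g=1$ at time zero and $g=0$ on the rest of $\Sigma$. They give the safety probability
\[
F(x,T)=\pr_x(\tau\ge T)=\pr_x(X_t\in\cC\text{ for all }t\le T).
\]

\subsection{Objective and Scope}

We ask two questions.
\begin{itemize}
\item Does the loss control the error for every system that satisfies Assumption~\ref{as:1}, and at what rate?
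\item Can the loss be made small, and how many parameters and samples does this take?
\end{itemize}
We do not study the optimization algorithm.

\section{Characterization of Probabilities}\label{sec:char}

The generator, its formal adjoint and the generator reversed with respect to $\rho$ are
\begin{gather*}
Ah=\tfrac12\operatorname{tr}(a\nabla^2h)+f\cdot\nabla h,\qquad
A^*h=\tfrac12\textstyle\sum_{i,j}\partial_i\partial_j(a_{ij}h)-\dv(fh),\\
\tilde Ah=\tfrac12\operatorname{tr}(a\nabla^2h)+\tilde f\cdot\nabla h,\qquad
\tilde f=\rho^{-1}\dv(\rho a)-f .
\end{gather*}
Set
\[
\ns h=\sigma^\intercal\nabla h,\qquad q=\ns\phi,\qquad \alpha=|q|,\qquad s=\alpha^2 .
\]
Thus $\alpha$ is the volatility of $\phi(X_t)$. Fix $\kappa\ge0$ and $K>0$ such that, almost everywhere on $\cC$,
\begin{equation}\label{eq:const}
A^*\rho\le\kappa\rho,\qquad \tilde A\phi\le K,\qquad
|\ns s|\le2K\alpha,\qquad \tilde As\ge-K^2 .
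\end{equation}
Such numbers always exist, because $\cC$ is compact and $s=|q|^2$ with $q$ smooth. If $\rho$ is proportional to an invariant density of~\eqref{eq:sde}, one can take $\kappa=0$.

\begin{definition}[Active Boundary]
The active boundary and its truncation at level $\eta\in(0,1)$ are
\[
\cB=\{x\in\partial\cC:\alpha>0\text{ or }A\phi<0\},\qquad
\cB_\eta=\{x\in\partial\cC:\alpha\ge\eta^2\text{ or }A\phi\le-\eta\}.
\]
With $dS$ the surface measure, let $d\nu=\rho\,dS/|\nabla\phi|$ on $\partial\cC$. For $x\in\cB$ and $r>0$, let
\[
w(x,r)=\begin{cases}15K+3\alpha(x)/\sqrt r,&\alpha(x)>0,\\ -A\phi(x),&\alpha(x)=0.\end{cases}
\]
\end{definition}

\subsection{Law of the Exit Time and Position}

\begin{theorem}\label{thm:exit}
For every $T\in(0,H]$ and every Borel function $g\ge0$ on $\Sigma$,
\begin{equation}\label{eq:exit}
\E_\mu\,g(Z_T)\le e^{\kappa T}\Big[\int_\cC g(x,0)\,d\mu
+\int_0^T\!\!\int_\cB g(x,t)\,w(x,T-t)\,d\nu\,dt\Big].
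\end{equation}
Moreover, $w(x,r)\le15K+3\alpha(x)/\sqrt r$ for $\nu$-almost every $x\in\cB$.
\end{theorem}

Theorem~\ref{thm:exit} says that exits cannot concentrate on a small part of the boundary, however the noise degenerates there. Taking $g$ supported at time zero gives, for Borel $h\ge0$,
\begin{equation}\label{eq:occ}
\E_\mu[h(X_T);\,\tau\ge T]\le e^{\kappa T}\int_\cC h\,d\mu .
\end{equation}

\subsection{Exits through the Nearly Inactive Boundary}

Let $\tau^\circ=\inf\{t\ge0:\phi(X_t)\le0\}$.

\begin{theorem}\label{thm:passive}
There is $B<\infty$ such that, for $\theta\in\{\tau^\circ,\tau\}$ and all $\eta\in(0,1)$,
\[
\pr_\mu(\theta\le H,\ X_\theta\notin\cB_\eta)\le B\eta .
\]
For each $T\in(0,H]$, one has $\pr_x(\tau^\circ\le T)=1-F(x,T)$ for $\mu$-almost every $x$.
\end{theorem}

The two invariance probabilities of~\cite{WCN} are $F$ and $\pr_x(\tau^\circ\le T)$. Its two recovery probabilities are $\pr_x(\tau^\circ>T)$ and $\pr_x(\tau^\circ\le T)$ for the barrier $-\phi$. It therefore suffices to estimate $F$.

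\section{Physics-informed Learning}\label{sec:pinn}

\subsection{Learning Framework}

The residual of $v\in C^{2,1}$ is $\cW v=\partial_tv-Av$. Let $\|\cdot\|_p$ be the $L^p$ norm for the probability measure $d\mu\,dt/H$ on $D$, and let $P=\nu(\partial\cC)$. The residual, initial and boundary terms are
\[
\delta_r=\|\cW v\|_p,\qquad
\delta_0=\|(v-g)(\cdot,0)\|_{L^p(\mu)},\qquad
\delta_b=\Big(\frac1{PH}\int_0^H\!\!\int_\cB|v-g|^p\,d\nu\,dt\Big)^{1/p}.
\]
We combine them into the loss
\begin{equation}\label{eq:loss}
\cL_p(v;g)=H\delta_r+\delta_0+C_b^{1/p}\delta_b,\qquad
C_b=P\big(15KH+6\sqrt H\max_{\partial\cC}\alpha\big).
\end{equation}
For the safety data, evaluating this loss requires no trajectories. For $p=2$, its square is equivalent to the usual mean squared loss with boundary points restricted to $\cB$. If the noise is nondegenerate, then $\cB=\partial\cC$.

\subsection{Performance Analysis}

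Let $\varpi=\min\{1,10K\phi/s\}$ on $\cC$, with $\varpi=1$ where $s=0$.

\begin{theorem}[Main result]\label{thm:main}
Let $g$ be bounded and Borel, $v\in C^{2,1}$ and $1\le p<\infty$.
\begin{enumerate}
\item For every $T\in(0,H]$,
\begin{multline}\label{eq:slice}
\|(v-u_g)(\cdot,T)\|_{L^p(\mu)}\le e^{\kappa T/p}\bigg[\int_0^T\|\cW v(\cdot,t)\|_{L^p(\mu)}\,dt\\
+\Big(\delta_0^p+\int_0^T\!\!\int_\cB|v-g|^p(x,t)\,w(x,T-t)\,d\nu\,dt\Big)^{1/p}\bigg].
\end{multline}
Consequently,
\begin{equation}\label{eq:main}
\|v-u_g\|_p\le e^{\kappa H/p}\,\cL_p(v;g).
\end{equation}
\item The distribution $\ns u_g$ is locally square integrable in the interior of $D$, and
\begin{equation}\label{eq:grad}
\int_0^H\Big(1-\frac tH\Big)\int_\cC\varpi\,|\ns(v-u_g)|^2\,d\mu\,dt\le2e^{2\kappa H}\cL_2(v;g)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

For uniform $\mu$, the two loss conditions of~\cite[Theorem 5]{WCN} imply $\cL_1=O(\delta_1+\delta_2)$. Thus~\eqref{eq:main} has exponent one where~\eqref{eq:old} has $1/(d+1)$ and $1/(d+2)$. Its constant stays bounded when the noise is scaled to zero.

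\begin{remark}
The identity~\eqref{eq:ito} in the proof also gives $\sup_D|v-u_g|\le\sup_\Sigma|v-g|+H\sup_D|\cW v|$. Under the Lipschitz hypotheses of~\cite{WCN}, Lemma 5 of that paper then recovers~\eqref{eq:old}, with $H$ in place of the factor $C/\sigma^2$ there.
\end{remark}

\begin{remark}
Suppose that $\cC=\bigcap_i\cC_i$ is a finite intersection, such as a box, and that each $\cC_i$ satisfies Assumption~\ref{as:1} and~\eqref{eq:const} with a common unnormalized $\rho$. An exit from $\cC$ is an exit from some $\cC_i$ at a point of $\cC$. So~\eqref{eq:exit} and~\eqref{eq:slice} hold with the boundary terms summed over the faces. This covers truncations of unbounded sets, where the strong Markov property gives $F=u_g$ with $g=F$ on the artificial faces.
\end{remark}

An error bound is useful only if its right side can be small. Here this is always so.

\begin{theorem}\label{thm:conv}
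For every bounded Borel $g$ and $1\le p<\infty$, there are networks $v_n$ with one hidden layer such that $\cL_p(v_n;g)\to0$. Every sequence with this property converges to $u_g$ in $\|\cdot\|_p$.
\end{theorem}

The uniform norm is out of reach for $F$, and no open part of the active boundary can be left out.

\begin{proposition}\label{prop:sharp}
Suppose that $\cB\neq\emptyset$.
\begin{enumerate}
\item Every continuous $v$ satisfies $\sup_D|v-F|\ge1/2$.
\item Let $O\subset\partial\cC\times(0,H)$ be relatively open and meet $\cB\times(0,H)$. If $O$ is omitted from $\delta_b$, then some sequence of networks has loss tending to zero for the safety data and does not converge to $F$.
\end{enumerate}
\end{proposition}

We next make Theorem~\ref{thm:conv} quantitative. Below, $\Lambda$ should be thought of as fixed and $M$ as polynomial in $d$.

\begin{assumption}\label{as:2}
There are $\Lambda\ge1$ and $M\ge2$ with the following properties.
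\begin{enumerate}
\item The maps $f,\sigma$ are smooth and $\Lambda$-Lipschitz, and $\kappa\le\Lambda$.
\item The numbers $d,k,K,|f(0)|,|\sigma(0)|$ and the partial derivatives of $f,\sigma$ of orders two and three are bounded by $M$. The partial derivatives of $\phi$ of orders zero to three are bounded by $M(1+|x|^2)$. On $\cC$, $|x|\le M$ and $|\nabla\log\rho|\le M$.
\item $|\nabla\phi|\ge1/M$ on $\{0\le\phi\le1/M\}$, and $\mu(\phi\le r)\le Mr$ for $0<r\le1/M$.
\item The maps $f,\sigma,\phi$ are computed by circuits with at most $M$ gates.
\end{enumerate}
\end{assumption}

Let $\cL^\eta(v)$ be the loss~\eqref{eq:loss} for the safety data and $p=2$, with $\cB_\eta$ in place of $\cB$. Each of $\delta_r^2,\delta_0^2,\delta_b^2$ is an expectation, the last one under $d\nu\,dt/(PH)$. Replacing each by a mean over $n$ independent points defines the empirical loss $\hat\cL^\eta_n(v)$.

\begin{theorem}\label{thm:poly}
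Under Assumption~\ref{as:2}, there are an absolute constant $c$ and a constant $C=C(\Lambda,H)$ such that the following hold for all $\eta\in(0,1)$, with $R=C(M/\eta)^c$.
\begin{enumerate}
\item If $v\in C^{2,1}$ and $|v|\le2$ on $D$, then $\|v-F\|_2\le e^{\kappa H/2}\cL^\eta(v)+CM^c\sqrt\eta$.
\item Some network $v^*$ with at most $R$ parameters satisfies $|v^*|\le2$ on $D$, $\|\cW v^*\|_4\le R$ and $\cL^\eta(v^*)\le\eta$.
\item Let $\mathcal V$ be the set of networks with the architecture of $v^*$ such that $|v|\le2$ on $D$ and $\|\cW v\|_4\le R$. If $n\ge R^c$, then with probability at least $1-\eta$ we have $\hat\cL^\eta_n(v^*)\le2\eta$ and
\[
\|v-F\|_2\le e^{\kappa H/2}\hat\cL^\eta_n(v)+CM^c\sqrt\eta\qquad\text{for all }v\in\mathcal V .
\]
\end{enumerate}
\end{theorem}

Hence a near-minimizer of the empirical loss over $\mathcal V$ has error $\eps$, with numbers of parameters and samples that are polynomial in $M/\eps$. Some restriction on the class is needed in part 3, because unconstrained PINNs can overfit the residual~\cite{DBB}.

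\section{Examples}\label{sec:ex}

\subsection{Sharpness and the inactive boundary}

Let $f(x)=-x$, $\sigma=0$ and $\phi=(1-|x|^2)/2$, with $\mu$ uniform. Then $\kappa=d$, $\cB=\emptyset$ and $F\equiv1$. Take $v=1+h(e^{-t}x)$, with $h$ smooth and supported in $\{|x|\le e^{-T}\}$. Then $\cW v=0$, and the error at time $T$ equals $e^{dT/p}\delta_0$. So~\eqref{eq:slice} is an equality, and the factor $e^{\kappa T/p}$ cannot be lowered.

This system also shows why the data are restricted to $\cB$. For every $v\in C^{2,1}$ and $|x|=1$, integration along the trajectory gives
\[
1\le|v(x,t)|+|v(e^{-t}x,0)-1|+\int_0^t|\cW v(e^{-r}x,t-r)|\,dr .
\]
Integrate over $x$ and $t$, noting that $(x,r)\mapsto e^{-r}x$ has Jacobian at least $e^{-dH}$. It follows that the loss with zero data on all of $\partial\cC$ has a positive infimum.

\subsection{An oscillator chain with one noisy input}

Let $x=(y,\pi)\in\R^{d/2}\times\R^{d/2}$ and $S=\operatorname{tridiag}(-1,2,-1)$. Consider
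\[
dy=\pi\,dt,\qquad d\pi=-(Sy+\pi_1e_1)\,dt+\sqrt2\,e_1\,dW_t,\qquad
\phi=d-\tfrac12(|\pi|^2+y^\intercal Sy).
\]
The noise has rank one, and $\alpha=\sqrt2|\pi_1|\le2\sqrt d$ vanishes on part of the boundary. For uniform $\mu$ we have $\kappa=1$, $P=1/2$ and
\[
\tilde A\phi=-\pi_1^2-1,\qquad|\ns s|=4\alpha,\qquad
\tilde As=4\pi_1\big((Sy)_1+\pi_1\big)+4\ge-|Sy|^2\ge-8d .
\]
Thus $K=3\sqrt d$ is admissible, and Theorem~\ref{thm:main} gives
\[
\|v-F\|_2\le e^{H/2}\big(H\delta_r+\delta_0+5d^{1/4}(H+\sqrt H)^{1/2}\delta_b\big).
\]
The least eigenvalue of $S$ is of order $d^{-2}$. Assumption~\ref{as:2} therefore holds with $\Lambda=5$ and $M$ polynomial in $d$.

\section{Conclusion}\label{sec:con}

The physics-informed loss on the active boundary controls the $L^p$ error of a risk probability linearly, for noise of any rank and with the true discontinuous data. The loss can always be made small, and under Assumption~\ref{as:2} this takes polynomially many parameters and samples. The polynomial bounds require $\kappa$ and the Lipschitz constants to stay bounded as $d$ grows. We have not optimized their exponent or bounded the magnitudes of the weights, and the cost of training remains open.

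\appendices
\section{Proofs}

We write $\lesssim$ for an inequality up to a factor that depends only on the model and $H$. Under Assumption~\ref{as:2}, this factor is at most $C(\Lambda,H)M^c$. The letter $c$ denotes absolute constants that may change from line to line.

Changing $f,\sigma$ outside a neighborhood of $\cC$ does not affect $\tau$ or $Z_T$. Under Assumption~\ref{as:1} alone, we may therefore suppose that $f,\sigma$ have compact support and that $\phi$ is a negative constant far from $\cC$. Under Assumption~\ref{as:2} we make no such change. In both cases, for $x\in\cC$ and each fixed $l$, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give
\begin{equation}\label{eq:mom}
\E_x\sup_{t\le H+2}|X_t|^l\lesssim1,\qquad \E_x|X_t-x|^l\lesssim t^{l/2}\quad(t\le1).
\end{equation}
The BDG constants for the Euclidean norm do not depend on $d$.

\subsection{Proof of Theorem~\ref{thm:exit}}

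We need three lemmas. The first contains the multiplier.

\begin{lemma}\label{lem:green}
Let $U\in C^{2,1}$ satisfy $U\ge0$ and $\cW U\le h_1-h_2$ on $D$, with $h_1,h_2\ge0$ continuous. For $T\in(0,H]$,
\begin{multline*}
\int U(\cdot,T)\,d\mu+\int_0^T\!\!\int\varpi h_2\,d\mu\,dt\\
\le e^{\kappa T}\Big[\int U(\cdot,0)\,d\mu+\int_0^T\!\!\int h_1\,d\mu\,dt
+\int_0^T\!\!\int_\cB U(x,t)\,w(x,T-t)\,d\nu\,dt\Big].
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Step 1: the multiplier.} Fix $\eps>0$ and let $\Xi(z)=1-((1-z)^+)^3$. For $x\in\cC$ and $r\in[0,T]$, define
\[
\omega=\frac{10K}{s}+\frac2{\sqrt{sr}},\qquad z=(\phi+\eps)\,\omega,\qquad m(x,r)=\Xi(z),
\]
with $m=1$ where $sr=0$. Since $z\ge\eps\omega$, we have $m=1$ near $\{sr=0\}$. Hence $m$ is $C^2$. Since $\min\{z,1\}\le\Xi(z)\le1$, also $\varpi\le m\le1$. We claim that
\begin{equation}\label{eq:super}
\tilde Am\le\partial_rm .
\end{equation}
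Only points with $z<1$ need to be checked. As a function of $(s,r)$, $\omega$ satisfies
\[
-\frac\omega s\le\omega_s\le0,\quad 0\le\omega_{ss}\le\frac{2\omega}{s^2},\quad
-\omega_r\le\frac\omega{2r},\quad s\omega\ge10K,\quad s\omega^2\ge\frac4r .
\]
By~\eqref{eq:const}, $|\ns\omega|\le2K\omega/\alpha$ and
$\tilde A\omega=\omega_s\tilde As+\frac12\omega_{ss}|\ns s|^2\le5K^2\omega/s$. Where $z<1$, it follows that
\begin{equation}\label{eq:dz}
|\ns z-\omega q|\le2K/\alpha\le\omega\alpha/5,
\end{equation}
so $|\ns z|^2\ge0.64\,s\omega^2$. At the same points,
\begin{align*}
\tilde Az-\partial_rz&=\omega\tilde A\phi+q\cdot\ns\omega+(\phi+\eps)(\tilde A\omega-\omega_r)\\
&\le3K\omega+\frac{5K^2}s+\frac1{2r}\le(0.3+0.05+0.125)\,s\omega^2 .
\end{align*}
On $[0,1]$ we have $\Xi'\ge0$ and $\frac12\Xi''\le-\Xi'$. Therefore
\[
\tilde Am-\partial_rm=\Xi'(z)(\tilde Az-\partial_rz)+\tfrac12\Xi''(z)|\ns z|^2
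\le\Xi'(z)(0.475-0.64)\,s\omega^2\le0 .
\]

\emph{Step 2: integration by parts.} Expanding the right side shows that, almost everywhere,
\[
\rho\,(mAU-U\tilde Am)-Um\,A^*\rho
=\tfrac12\dv\big[\rho a(m\nabla U-U\nabla m)+\rho\,Um(f-\tilde f)\big].
\]
The vector field is Lipschitz, and the outer normal is $-\nabla\phi/|\nabla\phi|$. Put $I(t)=\int U(x,t)m(x,T-t)\,d\mu$. The divergence theorem and~\eqref{eq:super} give
\begin{equation}\label{eq:I}
I'\le\kappa I+\int(h_1-\varpi h_2)\,d\mu+\int_{\partial\cC}b_\eps^+\,d\nu,
\end{equation}
where
\[
b_\eps=\tfrac12\big[U\,q\cdot\ns m-m\,q\cdot\ns U-Um\,(A\phi-\tilde A\phi)\big].
\]

\emph{Step 3: the boundary term.} Let $r=T-t>0$. By~\eqref{eq:dz}, $|q\cdot\ns m|\le3.6\,s\omega$. So $|b_\eps|$ is at most a constant times $1+r^{-1/2}$, uniformly in $\eps$.

At a boundary point with $\alpha>0$, we have $m\to0$ and $\ns m\to3\omega q$ as $\eps\to0$. Hence $b_\eps\to\frac32s\omega U=wU$.

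On $\partial\cC\cap\{q=0\}$ we have $m=1$. With $\sigma_j$ the columns of $\sigma$, on this set
\[
A\phi+\tilde A\phi=\rho^{-1}\dv(\rho\,\sigma q)=\textstyle\sum_j\sigma_j\cdot\nabla q_j .
\]
Each $\sigma_j$ is tangent to $\partial\cC$ there, and the tangential gradient of $q_j$ vanishes almost everywhere on its zero set. Thus
\begin{equation}\label{eq:ae}
-A\phi=\tilde A\phi\le K\qquad\nu\text{-almost everywhere on }\{\alpha=0\},
\end{equation}
and $b_\eps^+=(-A\phi)^+U$ almost everywhere on this set.

Multiply~\eqref{eq:I} by $e^{\kappa(T-t)}\in[1,e^{\kappa T}]$ and integrate over $[0,T]$. Since $m(\cdot,0)=1$, dominated convergence as $\eps\to0$ proves the lemma.
\end{proof}

The second lemma shows that the state leaves immediately from $\cB$. Let $\tau_\eps=\inf\{t:\phi(X_t)\le-2\eps\}$.

\begin{lemma}\label{lem:inst}
Let $x\in\partial\cC$, $\lambda\ge1$ and $b>0$ satisfy $A\phi(x)-\lambda s(x)/2\le-b$. If $0<2\lambda\eps\le1$ and $0<h\le1$, then
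\[
\pr_x(\tau_\eps>h)\lesssim\frac\eps{bh}+\frac{\lambda^2\sqrt h}b .
\]
In particular, $\pr_x(\tau=0)=1$ for every $x\in\cB$.
\end{lemma}

\begin{proof}
Let $\psi=(1-e^{-\lambda\phi})/\lambda$, so that $A\psi=e^{-\lambda\phi}(A\phi-\lambda s/2)$. On $\{\phi\ge-2\eps\}$ we have $\psi\ge-4\eps$, $e^{-\lambda\phi}\le3$ and $|e^{-\lambda\phi}-1|\le3\lambda|\phi|$. Hence, for $y$ in this set,
\[
|A\psi(y)-A\psi(x)|\lesssim\lambda^2(1+|y|)^c|y-x| .
\]
Dynkin's formula and~\eqref{eq:mom} give, with $C_1\lesssim1$,
\[
-4\eps\le\E_x\psi(X_{\tau_\eps\wedge h})\le-bh\,\pr_x(\tau_\eps>h)+C_1\lambda^2h^{3/2}.
\]
This is the first claim. Every $x\in\cB$ admits such $\lambda$ and $b$, and $\tau\le\tau_\eps$. Letting $\eps\to0$ and then $h\to0$ gives the second.
\end{proof}

The third lemma supplies regular approximations of $u_g$. It uses the killing rate
\begin{equation}\label{eq:kill}
\gamma_\eps=\eps^{-4}\big[1-\tanh\big((\phi+\eps)/\eps^2\big)\big].
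\end{equation}
Note that $\gamma_\eps\le2\eps^{-4}e^{-2/\eps}$ on $\cC$, and $\gamma_\eps\ge\eps^{-4}$ on $\{\phi\le-\eps\}$.

\begin{lemma}\label{lem:pen}
Let $g\in C_c^\infty(\R^{d+1})$. There are $U_n\in C^{2,1}$ with $\inf g\le U_n\le\sup g$ and $U_n(\cdot,0)=g(\cdot,0)$ such that, on $D$, $\cW U_n\to0$ uniformly and $U_n\to u_g$ pointwise. In particular, $U_n\to g$ on $\cB\times[0,H]$.
\end{lemma}

\begin{proof}
Let $\zeta_\eps$ be the first time at which $\int_0^t\gamma_\eps(X_r)\,dr$ reaches an independent unit exponential variable. Put
\[
U^\eps(x,t)=\E_x\,g(X_{\zeta_\eps\wedge t},\,t-\zeta_\eps\wedge t).
\]
Let $x\in\cC$ and $\eps\to0$. The integral of $\gamma_\eps(X_r)$ over $[0,\tau\wedge t]$ tends to zero. Its integral over $[0,t']$ tends to infinity for each $t'>\tau$, because $\phi(X_r)$ is negative and bounded away from zero on a subinterval. So $\zeta_\eps\wedge t\to\tau\wedge t$ almost surely, and $U^\eps\to u_g$ on $D$.

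With $E_r=\exp(-\int_0^r\gamma_\eps(X_{r'})\,dr')$, we have
\[
U^\eps(x,t)=\E_x\Big[E_t\,g(X_t,0)+\int_0^tE_r\,\gamma_\eps(X_r)\,g(X_r,t-r)\,dr\Big].
\]
Let $U^{\eps,j}$ be the same expression with $f$ replaced by a mollification $f_j$, where $f_j\to f$ uniformly. When the coefficients and data are smooth with bounded derivatives, such an expectation is $C^{2,1}$ and solves the Kolmogorov equation, with no ellipticity assumption~\cite[Section 2.9]{Kr}. Hence
\[
\cW U^{\eps,j}=\gamma_\eps\,(g-U^{\eps,j})+(f_j-f)\cdot\nabla U^{\eps,j}.
\]
The $f_j$ share a Lipschitz constant, and the functional under the expectation is Lipschitz in the path. For fixed $\eps$, the mean-square stability of~\eqref{eq:sde} thus shows that $\nabla U^{\eps,j}$ is bounded uniformly in $j$ and that $U^{\eps,j}\to U^\eps$ uniformly. A diagonal sequence has the stated properties. Finally, $u_g=g$ on $\cB\times[0,H]$ by Lemma~\ref{lem:inst}.
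\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
For $0\le g\in C_c^\infty(\R^{d+1})$, apply Lemma~\ref{lem:green} to $U_n$ with $h_1=|\cW U_n|$ and $h_2=0$. Dominated convergence gives~\eqref{eq:exit}. Both sides are integrals of $g$ against finite Borel measures, so the inequality extends to Borel $g\ge0$. The bound on $w$ follows from~\eqref{eq:ae}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:passive}}

We prove the theorem with $B\lesssim1$. Let
\[
\mathcal N=\{0\le\phi\le3\eta^3\},\qquad\mathcal S=\mathcal N\cap\{\alpha\le2\eta^2\}.
\]
We may assume that $\eta$ is so small that $|\nabla\phi|^{-1}\lesssim1$ on $\mathcal N$ and $\mu(\mathcal N)\lesssim\eta^3$, since otherwise $1\lesssim\eta$. Let $Q$ be the matrix with columns $(\sigma_j\cdot\nabla)q$.

\begin{lemma}\label{lem:Q}
$\int_{\mathcal S}|Q|^2\,d\mu\lesssim\eta^5$.
\end{lemma}

\begin{proof}
The vector fields $V_j=\sigma_j-q_j\nabla\phi/|\nabla\phi|^2$ are tangent to the level sets of $\phi$. We regard them as derivatives. Let $\Theta=(|q|^2+\eta^4)^{1/2}$. As a function of $q$, it is convex with gradient of norm at most one, and its Hessian is at least $(12\eta^2)^{-1}I$ when $|q|\le2\eta^2$. Thus, on $\mathcal N$,
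\[
V_jV_j\Theta\ge(12\eta^2)^{-1}|V_jq|^2\,\mathbf 1_{\mathcal S}-|V_jV_jq| .
\]
By tangency, integration by parts produces no boundary term:
\[
\int_{\mathcal N}V_jV_j\Theta\,d\mu=-\int_{\mathcal N}(V_j\Theta)\,\rho^{-1}\dv(\rho V_j)\,d\mu\lesssim\eta^3 .
\]
Therefore $\int_{\mathcal S}|V_jq|^2\,d\mu\lesssim\eta^5$. On $\mathcal S$, we have $|(\sigma_j\cdot\nabla)q-V_jq|\lesssim\eta^2$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Mollifying the locally Lipschitz function $A\phi$ gives a smooth $\beta$ with $|\beta-A\phi|\le\eta$, $|\nabla\beta|\lesssim1$ and $|\nabla^2\beta|\lesssim1/\eta$ on $\cC$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Put
\[
\vartheta=\chi(s/\eta^4)\,\chi(-\beta/\eta),\qquad\psi=\chi(\phi/\eta^3)\,\vartheta .
\]
Then $\psi=1$ on $\partial\cC\setminus\cB_\eta$, and the support of $\psi$ in $\cC$ lies in $\mathcal S\cap\{A\phi\ge-4\eta\}$. From $|\ns s|\le2\alpha|Q|$ and $As=2q\cdot Aq+|Q|^2$, we obtain on $\mathcal S$
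\[
|\ns\vartheta|\lesssim\eta^{-1}+\eta^{-2}|Q|,\qquad|A\vartheta|\lesssim\eta^{-2}+\eta^{-4}|Q|^2 .
\]
Evaluate $\chi,\chi',\chi''$ at $\phi/\eta^3$ and use $\chi'\le0$. On $\cC$ this gives the one-sided bound
\[
A\psi=\vartheta\Big(\frac{\chi'A\phi}{\eta^3}+\frac{\chi''s}{2\eta^6}\Big)
+\frac{\chi'\,q\cdot\ns\vartheta}{\eta^3}+\chi A\vartheta
\lesssim(\eta^{-2}+\eta^{-4}|Q|^2)\,\mathbf 1_{\mathcal S}.
\]
By Lemma~\ref{lem:Q}, $\int(A\psi)^+d\mu\lesssim\eta$. As $\theta\le\tau$, Dynkin's formula and~\eqref{eq:occ} yield
\[
\pr_\mu(\theta\le H,\,X_\theta\notin\cB_\eta)\le\E_\mu\psi(X_{\theta\wedge H})
\le\mu(\mathcal N)+He^{\kappa H}\!\int(A\psi)^+d\mu\lesssim\eta .
\]
Letting $\eta\to0$ shows that $X_{\tau^\circ}\in\cB$ almost surely on $\{\tau^\circ\le H\}$. By Lemma~\ref{lem:inst} and the strong Markov property, $\tau=\tau^\circ$ on this event. Finally, \eqref{eq:occ} with $h=\mathbf 1_{\partial\cC}$ gives $\pr_\mu(\tau=T)=0$. The second claim follows.
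\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:conv} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
It\^o's formula for $v(X_r,T-r)$, stopped at $\tau\wedge T$, gives
\begin{equation}\label{eq:ito}
(v-u_g)(x,T)=\E_x(v-g)(Z_T)+\int_0^T\E_x[\cW v(X_r,T-r);\,r<\tau]\,dr .
\end{equation}
No regularity of $u_g$ is used. Take $L^p(\mu)$ norms and use the inequalities of Minkowski and Jensen. Applying~\eqref{eq:exit} to $|v-g|^p$ and~\eqref{eq:occ} to $|\cW v(\cdot,T-r)|^p$ proves~\eqref{eq:slice}.

The first integral in~\eqref{eq:slice} is at most $H\delta_r$. Also, $\int_0^Hw(x,r)\,dr\le C_b/P$ for $\nu$-almost every $x\in\cB$. Taking the $L^p(dT/H)$ norm and using Fubini's theorem proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Smooth compactly supported functions are dense in $L^p$ of the finite measure on $\Sigma$ that equals $\mu$ at time zero and $d\nu\,dt$ afterwards. We may thus assume that $g\in C_c^\infty(\R^{d+1})$. Lemma~\ref{lem:pen} and dominated convergence then give $\cL_p(U_n;g)\to0$. Smooth functions are dense for the $C^{2,1}$ norm on $D$, and networks with one hidden layer approximate smooth functions in $C^2$ on compact sets~\cite[Theorem 4.1]{Pi}. This proves the first claim. The second is~\eqref{eq:main}.
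\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
First let $g=0$ and write $\cL=\cL_2(v;0)$. Since $\cW(v^2)=2v\cW v-|\ns v|^2$, Lemma~\ref{lem:green} applies with $U=v^2$, $h_1=2|v\cW v|$ and $h_2=|\ns v|^2$. Average it over $T\in(0,H)$ and use~\eqref{eq:main}. The left side of~\eqref{eq:grad} is then at most
\[
e^{\kappa H}\big(\delta_0^2+C_b\delta_b^2+2H\delta_r\|v\|_2\big)
\le e^{2\kappa H}\big((\cL-H\delta_r)^2+2H\delta_r\cL\big)\le2e^{2\kappa H}\cL^2 .
\]
For general $g$, apply this to $v-v_n$, with $v_n$ from Theorem~\ref{thm:conv}. We have $\cL_2(v-v_n;0)\le\cL_2(v;g)+o(1)$, and $v_n\to u_g$ in $L^2$. A subsequence of $\ns(v-v_n)$ converges weakly in the weighted space of~\eqref{eq:grad}. The weight is locally bounded below in the interior of $D$, so the limit is the distribution $\ns(v-u_g)$. Weak lower semicontinuity of the norm completes the proof.
\end{proof}

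\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $x\in\cB$, Lemma~\ref{lem:inst} gives $F(x,t)=0$ for $t>0$, while $F(x,0)=1$. This proves part 1.

For part 2, apply Theorem~\ref{thm:conv} to the safety data plus $\mathbf 1_O$. The loss with $O$ omitted tends to zero, and the networks converge to $F(x,T)+\pr_x(Z_T\in O)$. Take $(x_0,t_0)\in O$ with $x_0\in\cB$. By Lemma~\ref{lem:inst}, the path from $x_0$ enters $\{\phi<0\}$ before any given positive time and before leaving any given neighborhood of $x_0$. This is an open condition on the path, and paths depend continuously in probability on the initial state. So $\pr_x(Z_T\in O)>0$ for all $(x,T)\in D$ near $(x_0,t_0)$, a set of positive measure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}[Proof of part 1]
In~\eqref{eq:ito}, separate the event $\{\tau<T,\ X_\tau\notin\cB_\eta\}$. On it $|v-g|(Z_T)\le2$, so by Theorem~\ref{thm:passive} it contributes at most $2\sqrt{B\eta}\lesssim\sqrt\eta$ to the $L^2(\mu)$ norm. The other terms are bounded as in Theorem~\ref{thm:main}.
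\end{proof}

\begin{proof}[Proof of part 2]
Note that $P\le M$, so $C_b\lesssim1$. We choose a small $\eps$, then a large $N$, then a large $N'$.

\emph{Step 1: killing.} Let $U(x,t)=\E_x\exp(-\int_0^t\gamma_\eps(X_r)\,dr)$. Every $x\in\cB_\eta$ satisfies the hypothesis of Lemma~\ref{lem:inst} with $b=\eta$ and $\lambda=2(1+\max_\cC|A\phi|)\eta^{-4}$. For $2\lambda\eps\le1$, therefore,
\[
\pr_x(\tau_\eps>\sqrt\eps)\lesssim\eta^{-9}\eps^{1/4}.
\]
By BDG, \eqref{eq:mom} and Chebyshev's inequality, the probability that $\phi(X)$ moves by $\eps$ within time $\eps^3$ after $\tau_\eps\wedge\sqrt\eps$ is $\lesssim\eps$. Outside these two events, $\int_0^{2\sqrt\eps}\gamma_\eps(X_r)\,dr\ge1/\eps$. Hence
\begin{equation}\label{eq:bd}
U(x,t)\lesssim\eta^{-9}\eps^{1/4}\qquad(x\in\cB_\eta,\ t\ge2\sqrt\eps).
\end{equation}

\emph{Step 2: Euler paths.} Let $\Delta=2H/N\le\eps^4/2$, and let $\xi_i$ be independent standard Gaussian vectors in $\R^k$. For $x\in\R^d$ and $0\le j\le N$, put
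\[
Y_0=x,\quad Y_{i+1}=Y_i+\Delta f(Y_i)+\sqrt\Delta\,\sigma(Y_i)\xi_i,\quad
\Pi_j=\prod_{i<j}\big(1-\Delta\gamma_\eps(Y_i)\big),\quad u_j=\E\Pi_j .
\]
All factors of $\Pi_j$ lie in $[0,1]$. A partial derivative $J_i$ of $Y_i$ in $x$, of order one, two or three, satisfies
\[
J_{i+1}=J_i+\Delta\big(f'(Y_i)J_i+r_i\big)+\sqrt\Delta\big(\sigma'(Y_i)J_i+\tilde r_i\big)\xi_i .
\]
For order one, $r_i=\tilde r_i=0$. For higher orders they are sums of products of second or third derivatives of $f,\sigma$ with lower-order derivatives of $Y_i$. For fixed $l\ge2$, the discrete BDG inequality gives
\[
\|J_j\|_{L^l}^2\le C(l,H)\Big[|J_0|^2+\Delta\sum_{i<j}\big(\Lambda^2\|J_i\|_{L^l}^2+\|r_i\|_{L^l}^2+\|\tilde r_i\|_{L^l}^2\big)\Big].
\]
The Gronwall factor thus depends only on $l,\Lambda,H$. Induction on the order, with H\"older's inequality, yields $\|J_j\|_{L^l}\lesssim1$ uniformly in $N$ and $x$. Similarly, $\|Y_j\|_{L^l}\lesssim1+|x|$.

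When $\Pi_j$ is differentiated, each newly differentiated factor can be chosen in at most $N$ ways and contributes a factor $\Delta$. Set $G(x)=\eps^{-c}(1+|x|)^c$, with $c$ enlarged as needed. Then the derivatives of $\Pi_j$ up to order three have $L^4$ norm $\lesssim G(x)$. The same argument shows that the derivatives of order three have locally bounded moments of every order, so we may differentiate under the expectation. Now
\[
u_{j+1}(x)=\big(1-\Delta\gamma_\eps(x)\big)\,\E\,u_j\big(x+\Delta f(x)+\sqrt\Delta\,\sigma(x)\xi_0\big),
\]
and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|(u_{j+1}-u_j)/\Delta-(A-\gamma_\eps)u_j\big|\lesssim G\sqrt\Delta .
\end{equation}

\emph{Step 3: interpolation in time.} For $t\in[0,H]$, let $y=t/(2H)\le1/2$ and $b_{j,N}=\binom Njy^j(1-y)^{N-j}$. Define
\[
\Pi(x,t)=\sum_{j=0}^Nb_{j,N}\,\Pi_j(x),\qquad\bar v=\E\Pi .
\]
Then $\Pi(\cdot,0)=1$ and $\partial_t\bar v=\sum_{j<N}b_{j,N-1}(u_{j+1}-u_j)/\Delta$. Since $b_{j,N-1}=b_{j,N}(N-j)/(N(1-y))$, the binomial variance gives
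\[
\sum_{j=0}^N|b_{j,N-1}-b_{j,N}|=\sum_{j=0}^Nb_{j,N}\frac{|Ny-j|}{N(1-y)}\le N^{-1/2}.
\]
With~\eqref{eq:taylor}, this shows that $|\cW\bar v+\gamma_\eps\bar v|\lesssim GN^{-1/2}$ on $\R^d\times[0,H]$. It\^o's formula for $E_r\,\bar v(X_r,t-r)$, with $E_r$ as in Lemma~\ref{lem:pen}, and~\eqref{eq:mom} give $|\bar v-U|\lesssim\eps^{-c}N^{-1/2}$ on $D$.

On $\cC$ we have $\gamma_\eps\lesssim\eps$. Times $t<2\sqrt\eps$ contribute $\lesssim\eps^{1/4}$ to $\delta_b$. Using~\eqref{eq:bd}, we obtain
\[
\cL^\eta(\bar v)\lesssim\eta^{-9}\eps^{1/4}+\eps^{-c}N^{-1/2}.
\]
This is at most $\eta/4$ for suitable $1/\eps$ and $N$, both polynomial in $M/\eta$.

\emph{Step 4: sampling the paths.} Let $\hat v$ be the mean of $N'$ independent copies of $\Pi$. On $D$ we have $0\le\Pi\le1$ and $|\partial_t\Pi|\le1/\Delta$, so $\E|\cW\Pi|^4\lesssim\eps^{-c}N^4$. Hence
\[
\E\,\cL_2(\hat v-\bar v;0)^2\lesssim\eps^{-c}N^2/N',\qquad\E\|\cW\hat v\|_4^4\lesssim\eps^{-c}N^4 .
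\]
By Markov's inequality, for some $N'$ polynomial in $M/\eta$ there is a realization with $\cL^\eta(\hat v)\le\eta/2$ and $\|\cW\hat v\|_4$ polynomial in $M/\eta$. It takes values in $[0,1]$, and it is computed by a circuit with $L\lesssim N'N^2$ gates.

\emph{Step 5: conversion to a network.} As $h\to0$,
\[
\frac{\tanh(hz)}h\to z,\qquad
\frac{\tanh(1+hz)-2\tanh1+\tanh(1-hz)}{h^2\tanh''(1)}\to z^2
\]
in $C^2$ on compact sets. Products are obtained from squares by polarization. Give each gate one hidden layer, which also passes on the inputs and all earlier values. The resulting networks have $O(L(L+d)^2)$ parameters, whatever the value of $h$, and they converge to $\hat v$ in $C^2(D)$. A small enough $h$ gives $v^*$.
\end{proof}

\begin{proof}[Proof of part 3]
We use two facts from learning theory.
\begin{itemize}
\item A class of sets with $R$ real parameters has VC dimension $O(R^2t^2)$ if membership is decided by $t$ arithmetic operations, exponentials and comparisons~\cite[Theorem 8.14]{AB}.
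\item For a class of VC dimension $V$, the expected supremum of the deviation between the true measure $\mathsf P$ and the empirical measure $\mathsf P_n$ is $O(\sqrt{V/n})$~\cite[Chapters 3--4]{DL}.
\end{itemize}
Let $\ell_v$ be one of the integrands $|\cW v|^2$, $|v(\cdot,0)-1|^2$ and $v^2\mathbf 1_{\cB_\eta}$. Regard $f(x)$, $\sigma(x)$ and $\mathbf 1_{\cB_\eta}(x)$ as part of the input. By the chain rule, $\ell_v$ is computed with polynomially many operations in $R$ and $M$. The sets $\{\ell_v>y\}$, for $v\in\mathcal V$ and $y\ge0$, thus have VC dimension $V$ polynomial in $R$ and $M$.

For $v\in\mathcal V$ we have $\mathsf P\ell_v^2\le R^4+81$. Truncate at $b=n^{1/4}$, and use $\ell_v\wedge b=\int_0^b\mathbf 1_{\{\ell_v>y\}}\,dy$ and $\ell_v-\ell_v\wedge b\le\ell_v^2/b$. This gives
\[
\E\sup_{v\in\mathcal V}(\mathsf P\ell_v-\mathsf P_n\ell_v)^+=O\big((R^4+81+\sqrt V)\,n^{-1/4}\big).
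\]
For the single network $v^*$, $\E|\mathsf P_n\ell_{v^*}-\mathsf P\ell_{v^*}|\le(R^2+9)n^{-1/2}$.

By Markov's inequality, with probability at least $1-\eta$ all six deviations are at most $\eta^2/(H+1+\sqrt{C_b})^2$, once $n$ exceeds a fixed polynomial in $R$, $M$ and $1/\eta$. For $C$ and $c$ large enough, $n\ge R^c$ suffices. On this event,
\[
\hat\cL_n^\eta(v^*)\le2\eta,\qquad\cL^\eta(v)\le\hat\cL_n^\eta(v)+\eta\quad\text{for all }v\in\mathcal V .
\]
Part 1 completes the proof.
\end{proof}

\end{document}
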